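# Runtime Analysis of Common-Scenario Sampling for Stochastic Multi-Objective Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Runtime analyses for stochastic multi-objective combinatorial optimization (SMOCO) usually treat the noise in different evaluations as independent. We study what is gained by evaluating several solutions on the same scenario. Let $X$ be an arbitrary finite decision space. Suppose that in each scenario, the objective has modulus at most 1 and belongs to a known $D$-dimensional space of functions on $X$, and put $\nu=\min(D,\ln|X|)$. We show that $\tilde O(D/\epsilon^2)+O(D^2\nu^2)$ evaluations of feasible solutions suffice to estimate all expected values within $\epsilon$. Applied to each objective, this approximates the entire Pareto front. For every such function space and small $\epsilon$, the leading term is necessary for the estimation task, up to logarithmic factors. For a single objective, an $\epsilon$-optimal solution is found with $\tilde O(D/\epsilon^2+D^{3/2}/\epsilon)$ evaluations, whereas independent sampling can require $\Omega(D^2/\epsilon^2)$. The bounds count evaluations, not internal computation.

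**Keywords:** multi-objective optimization, stochastic optimization, common random numbers, black-box complexity, runtime analysis.

## 1 Introduction

In a SMOCO problem, the objectives are expectations that have to be estimated by simulation. A basic question is how much more such a problem costs than its deterministic counterpart. Gutjahr (2012) gave an upper bound for Adaptive Pareto Sampling combined with the evolutionary algorithm SEMO. On $\{0,1\}^n$, his analysis uses of order $n/\epsilon^2$ samples per examined solution, the factor $n$ coming from a union bound over the decision space. He asked for matching lower bounds and for the best organization of the sample sizes. In his footnote 4, he also observed that dependent noise can always be replaced by independent noise, possibly at a loss in performance. The present paper shows that for bounded, linearly parameterized objectives, this loss can be the whole factor $n$, up to logarithms.

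We first review what is known. For objectives with discrete values, resampling makes a given algorithm robust at an overhead logarithmic in its runtime (Akimoto et al., 2015; Doerr and Sutton, 2019). Dinot et al. (2023) analyze SEMO without resampling on a noisy benchmark. These works do not exploit dependence between evaluations.

For objectives from a known $D$-dimensional space, there are two standard approaches, and both use $O(D\nu/\epsilon^2)$ evaluations. The first draws $O(\nu/\epsilon^2)$ scenarios and determines their average exactly, at $D$ evaluations per scenario (cf. Kleywegt et al., 2002). The second spends one evaluation on each scenario, as in linear bandit problems (Dani et al., 2007; Bubeck et al., 2012; Shamir, 2015). We know of no better bound that holds for all finite decision spaces.

Common random numbers are a classical tool of simulation (Nelson and Matejcik, 1995). In continuous optimization, several evaluations per scenario give bounds linear in the dimension under Euclidean and related assumptions (Agarwal et al., 2010; Duchi et al., 2015); see Dorn et al. (2026) for general norms. These methods move in freely chosen directions, which a combinatorial problem does not permit. Simulating one evaluation at a fractional point can take $D$ evaluations of feasible solutions.

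We prove three results for scenario objectives that are bounded by 1 and lie in a known $D$-dimensional space.

- The whole objective function can be estimated with $\tilde O(D/\epsilon^2)+O(D^2\nu^2)$ evaluations (Theorem 1). The first term dominates for $\epsilon\le 1/(\nu\sqrt D)$.
- A single objective can be optimized with $\tilde O(D/\epsilon^2+D\min(\nu,\sqrt D)/\epsilon)$ evaluations (Theorem 2). The first term dominates for $\epsilon\le 1/\sqrt D$.
- For small $\epsilon$, estimation needs $D/\epsilon^2$ evaluations up to logarithmic factors, in every function space. It can need $\Omega(D^2/\epsilon^2)$ if either common scenarios or boundedness are given up (Theorem 3).

Determining a deterministic objective takes $D$ evaluations, and estimating one expectation takes of order $1/\epsilon^2$. At high accuracy, the cost of estimating the stochastic objective is therefore the product of these two numbers, up to logarithms, whatever the combinatorial structure of $X$. Any deterministic multi-objective algorithm can afterwards work on the estimates without further simulation. We do not claim that our sampling procedures run in polynomial time.

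The paper is organized as follows. Section 2 defines the problems. Section 3 describes the sampling scheme. Section 4 proves the upper and lower bounds, and Section 5 concludes.

## 2 Analyzed Problems and Access to Scenarios

### 2.1 Problem Class

We treat one objective at a time. Let $X$ be finite, and let $V\subseteq\mathbb R^X$ be a known linear space of dimension $D\ge2$. Put
$$\|v\|=\max_{x\in X}|v(x)|,\qquad K=\{v\in V:\|v\|\le1\}.$$
A scenario $\omega$ is identified with the function $v=f(\cdot,\omega)$. The scenarios $v_1,v_2,\dots$ are independent with an unknown distribution $P$ on $K$. The objective to be maximized is $F=\mathbb Ev_1$.

**Runtime measure:** In one time unit, an algorithm chooses $x\in X$ and an index $j$, and observes $v_j(x)$. Its choices may be adaptive and randomized.

**Example 1.** Let $X$ consist of the spanning trees of a graph with $n$ edges. Let the edge weights be random, arbitrarily dependent, and scaled so that every tree has weight in $[-1,1]$. Then $D\le n$, and only trees can be evaluated. For pseudo-Boolean objectives of fixed degree $r$ with random coefficients, $D=O(n^r)$ under any constraints.

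### 2.2 Conventions

We write $A\lesssim B$ if $A\le cB$ with an absolute constant $c$. Set
$$L=1+\ln D,\qquad m=\lceil3\log_2(2D)\rceil,\qquad t=\lfloor\log_2D\rfloor .$$
The symbol $\tilde O$ hides a factor $O(L^{14})$, which we have not tried to optimize. Since $|X|\ge D$, we have $L\lesssim\nu$.

By John's theorem, we can identify $V$ with $\mathbb R^D$, and each solution with its evaluation functional, such that
$$v(x)=\langle x,v\rangle,\qquad |x|\le1,\qquad |v|\le\sqrt D\qquad(x\in X,\ v\in K).\tag1$$
Here $|\cdot|$ is the Euclidean norm. In the distance $\max_{v\in K}|v(x)-v(x')|$, the set $X$ has an $\alpha$-net of size at most $(1+2/\alpha)^D$, by the usual volume argument.

Choose $D$ solutions whose determinant has maximal modulus, and call them the *basis solutions*. By Cramer's rule, every $x\in X$ is a combination of them with coefficients in $[-1,1]$.

Mutual information is denoted by $I(\cdot\,;\cdot)$. We use the Donsker–Varadhan inequality and the Gaussian channel bound:
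$$\mathbb E_{\mu'}g\le \mathrm{KL}(\mu'\|\mu)+\ln\mathbb E_\mu e^g,\tag2$$
$$I(y;y+G)\le\tfrac12\operatorname{tr}\operatorname{Cov}(y),\tag3$$
where $G$ is a standard Gaussian vector independent of $y$.

We also use the minimax theorem of Fan (1953) in the following form. Let a risk be convex and continuous in a strategy from a compact convex set. If every finitely supported prior admits a strategy with average risk at most $R$, then some strategy has risk at most $R$ on every instance.

## 3 Multilevel Scenario Sampling

### 3.1 Basic Scheme

A *reader* is a randomized procedure that evaluates one scenario $v$ at some solutions and returns an approximation $\hat v\in K$. We use readers of levels $\ell=-1,0,\dots,t$, with outputs $\hat v_\ell$. Level $-1$ returns $0$. Level $t$ evaluates the basis solutions and returns $v$. An intermediate level $\ell$ uses $O(2^\ell L^2)$ evaluations.

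```
Procedure MSS
  determine a pilot sample of scenarios completely;
  use it to choose the readers of levels 0, ..., t-1;
  for level l = 0, ..., t {
    draw s_l new scenarios;
    apply the readers of levels l and l-1 to each of them;
    average the differences between the two outputs;
  }
  return the sum of the t+1 averages;
```
Fig. 1. Pseudocode of the procedure MSS (Multilevel Scenario Sampling).

The output of the procedure in Fig. 1 is an unbiased estimate of $F$, as in multilevel Monte Carlo (Giles, 2008). The difficulty is to show that good readers always exist.

### 3.2 Choice of the Evaluated Solutions

Our readers evaluate pairs of solutions that resemble each other. Resemblance is defined by noisy observations of a random solution, in the spirit of stochastic localization (Eldan, 2020).

**Definition 1.** Let $x$ have distribution $\pi$ on $X$. Put $\delta=2^{-m}/D$ and $B_0=\operatorname{Cov}(x)+\delta\,\mathrm{Id}$. For $k=1,\dots,m$, with independent standard Gaussian vectors $G_k$, let
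$$S_k=\frac{2^k}{D}B_{k-1}^{-1},\qquad W_k=S_k^{1/2}x+G_k,\qquad B_k=\mathbb E\operatorname{Cov}(x\mid W_{\le k})+\delta\,\mathrm{Id}.$$
A *$k$-pair* consists of $x$ and a conditionally independent copy $x'$ given $W_{\le k}$. Finally, $\Sigma(\pi)=\sum_{k=0}^m2^kB_k$.

The matrices $B_k$ decrease in $k$ and depend continuously on $\pi$. By (3) and the chain rule,
$$I(x;W_{\le k})\le2^k-1.\tag4$$
Estimating $x$ by $S_k^{-1/2}W_k$ shows that $B_k\preceq S_k^{-1}+\delta\,\mathrm{Id}$. With (1), this gives
$$v^TB_kv\le\min(2,\,3D/2^k)\qquad(v\in K).\tag5$$
The difference $\Delta=x-x'$ of a $k$-pair is symmetric, and $\mathbb E\Delta\Delta^T=2(B_k-\delta\,\mathrm{Id})$. For $k\ge1$, the vector $S_k^{1/2}\Delta$ is a difference of two standard Gaussian vectors. Hence, by Cauchy–Schwarz,
$$\mathbb Ee^{\langle\Delta,d\rangle}\le\exp(2d^TS_k^{-1}d)\qquad(d\in\mathbb R^D).\tag6$$

## 4 Runtime Analysis

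We begin with an outline of the proof. Suppose that a random solution and an independent random scenario are observed through Gaussian channels with mutually inverse matrices. Lemmas 1 and 2 show that the interaction left unexplained by the two observations is small in the fourth moment. The fourth moment is needed because sampled solutions can miss errors that are large but rare.

Proposition 1 turns this into a trade-off: about $a$ evaluations predict the differences across $k$-pairs with squared error about $D/(a2^k)$. Choosing a solution at this resolution takes about $2^k$ units of information, and the two factors $2^k$ cancel. So a level with $a$ evaluations per scenario needs only about $D/(a\epsilon^2)$ scenarios. Lemmas 3 and 4 show how to choose $\pi$.

The first lemma is the polynomial argument behind Pisier's $K$-convexity bound (see Pisier, 1989).

**Lemma 1.** Let $\Phi,\Psi:\mathbb R^D\to\mathbb R^p$ be smooth with bounded first and second derivatives, and let $\sup|\Phi|\cdot\sup|\Psi|\le R$. For jointly Gaussian standard vectors $G,H$ with cross-covariance $\theta\,\mathrm{Id}$, put $g(\theta)=\mathbb E\langle\Phi(G),\Psi(H)\rangle$. If $|g|\le b$ on $[-1,1]$ with $b>0$, then
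$$|\langle\mathbb E\nabla^r\Phi(G),\mathbb E\nabla^r\Psi(H)\rangle|\lesssim b\ln^r(2+R/b)\qquad(r=1,2).$$

*Proof.* See the Appendix.

**Lemma 2.** There is an integer $J\lesssim L$, depending only on $D$, with the following property. Let $x\in X$ and $v\in K$ be independent with finite supports. Let $A$ be symmetric positive definite, and let $1\le\kappa\le4^m$. With independent standard Gaussian noise, put
$$Y^i=Ax+G^i,\qquad Z^i=\kappa A^{-1}v+H^i\qquad(i=1,\dots,J).$$
Then
$$\mathbb E\big\langle x-\mathbb E[x\mid Y^{\le J}],\ v-\mathbb E[v\mid Z^{\le J}]\big\rangle^4\lesssim L^2/\kappa^2 .$$

*Proof.* Let $\bar x_i,\Gamma_i$ be the conditional mean and covariance of $x$ given $Y^{\le i}$. Let $\bar v_i,\Lambda_i$ be those of $v$ given $Z^{\le i}$. Put
$$\tilde x_i=x-\bar x_i,\quad \tilde v_i=v-\bar v_i,\quad M_i=\langle\tilde x_i,\tilde v_i\rangle,\quad u_i=\|M_i\|_{L^4},\quad e_i=\|M_i-M_{i+1}\|_{L^4}.$$
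Note that $|M_i|\le4$.

(a) Let $T=\langle\varphi,\psi\rangle$, where $\varphi$ is a function of $(x,Y^{<i})$, $\psi$ is a function of $(v,Z^{<i})$, and $\sup|\varphi|\sup|\psi|\lesssim D^2$. Suppose that $|T|\le w(Y^{<i},v,Z^{<i})$ for all arguments. We claim that
$$\kappa\,|\mathbb E[TM_i]|\lesssim L\,(\mathbb Ew+1/\kappa).\tag7$$

Let $\Phi(G^i)$ be the average of $\mathbb E[\varphi\mid Y^{\le i}]$ over $x$ and $G^{<i}$, and define $\Psi(H^i)$ analogously. If $G^i$ and $H^i$ are given correlation $\theta$, then $g(\theta)$ is the expectation of $T$ at posterior samples $x^*,v^*$. The triple $(Y^{<i},v^*,Z^{<i})$ does not involve $G^i$. For every $\theta$, it therefore has the law of $(Y^{<i},v,Z^{<i})$, and so $|g|\le\mathbb Ew$.

Differentiating Bayes' formula gives
$$\mathbb E\nabla\Phi=\mathbb E[\varphi\,(A\tilde x_i)^T],\qquad \mathbb E\nabla\Psi=\kappa\,\mathbb E[\psi\,(A^{-1}\tilde v_i)^T].$$
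By independence, their inner product is $\kappa\,\mathbb E[TM_i]$. Lemma 1 with $b=\mathbb Ew+1/\kappa$ proves (7).

(b) The choice $T=\langle x,v\rangle$, $w=1$ in (7) gives $\mathbb EM_i^2\lesssim L/\kappa$ for $i\ge1$. Now let
$$p_i=\tilde v_i^T\Gamma_i\tilde v_i=\mathbb E[M_i^2\mid Y^{\le i},v,Z^{\le i}].$$
Apply (7) at step $i+1$ to $T=p_iM_i=\langle\Gamma_i\otimes\tilde x_i,\tilde v_i^{\otimes3}\rangle$, with $w=4p_i$. Since $\mathbb Ep_i=\mathbb EM_i^2$, we obtain $|\mathbb E[p_iM_iM_{i+1}]|\lesssim L^2/\kappa^2$. By Hölder's inequality and $\|p_i\|_{L^2}\le u_i^2$,
$$\mathbb Ep_i^2=\mathbb E[p_iM_i^2]\le u_i^3e_i+O(L^2/\kappa^2).\tag8$$
Exchanging the roles of $x$ and $v$ gives the same bound for $p_i'=\tilde x_i^T\Lambda_i\tilde x_i$.

(c) Apply Lemma 1 with $r=2$ to $\Phi=\mathbb E[\Gamma_i\mid G^i]$ and $\Psi=\mathbb E[\Lambda_i\mid H^i]$. Here $|g|\le16$ and $R\le D$. In an exponential family, the second derivative of the covariance is the fourth cumulant. This cumulant is the fourth central moment tensor minus that of a Gaussian with the same covariance.

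The matrices $A$ and $A^{-1}$ again cancel. So the expected inner product of the two posterior fourth cumulants is $O(L^2/\kappa^2)$. It equals
$$\mathbb EM_i^4-3\,\mathbb Ep_i^2-3\,\mathbb Ep_i'^2+\mathbb E\langle\xi,\xi'\rangle^4,$$
where $\xi,\xi'$ are conditionally independent centered Gaussians with covariances $\Gamma_i,\Lambda_i$. The last term is nonnegative. By (8), $u_i^4\le6u_i^3e_i+O(L^2/\kappa^2)$, and hence
$$u_i^4\lesssim e_i^4+L^2/\kappa^2\qquad(1\le i<J).\tag9$$

(d) We have
$$M_i-M_{i+1}=\langle\bar x_{i+1}-\bar x_i,\tilde v_i\rangle+\langle\tilde x_{i+1},\bar v_{i+1}-\bar v_i\rangle .$$
Fix $j\le i$. By the conditional Jensen inequality, the $L^4$ norms of the two terms are at most twice those of $\langle\bar x_{i+1}-\bar x_i,\tilde v_j\rangle$ and $\langle\tilde x_j,\bar v_{i+1}-\bar v_i\rangle$. For $i=j,\dots,J-1$, each of these is a martingale difference sequence whose sum is a conditional expectation of $M_j$.

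For martingale differences $d_i$, Burkholder's inequality gives $\sum\mathbb Ed_i^4\le\mathbb E(\sum d_i^2)^2\lesssim\mathbb E(\sum d_i)^4$. Thus $E_j:=\sum_{i=j}^{J-1}e_i^4\lesssim u_j^4$. With (9), there is a constant $c_1\ge1$ such that $E_j\le c_1(E_j-E_{j+1}+L^2/\kappa^2)$, that is,
$$E_{j+1}\le(1-1/c_1)E_j+L^2/\kappa^2 .$$
Since $E_1\lesssim1$ and $\ln\kappa\lesssim L$, a suitable $J\lesssim L$ gives $e_{J-1}^4=E_{J-1}\lesssim L^2/\kappa^2$. The assertion follows from (9) and $u_J\le u_{J-1}+e_{J-1}$. □

For arbitrary linear measurements, reconstruction bounds related to the next one follow from Pajor and Tomczak-Jaegermann (1986). Here, only elements of $X$ are evaluated.

**Proposition 1.** There is a number $Q=cL^7D$, with an absolute constant $c$, such that the following holds. For every $\pi$ and every power of two $a\in[1,D]$, there is a reader with $O(aL^2)$ evaluations whose error $r=v-\hat v$ satisfies, for every $v\in K$,
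$$\Pr\{r^T\Sigma(\pi)r>Q/a\}\le2^{-m},\qquad \mathbb E\,r^T\Sigma(\pi)r\le2Q/a.\tag{10}$$
The reader needs the evaluations only after rounding to a grid of any prescribed width $\gamma\le2^{-m-1}$.

*Proof.* For each $k=0,\dots,m$, draw $a$ independent $k$-pairs and record the rounded values of $v$ at their members. Fix a finitely supported prior for $v$, and put
$$\varrho_k(a)=\mathbb E\operatorname{tr}\big(B_k\operatorname{Cov}(v\mid\text{data})\big)+2^{-m}.$$

(a) We show that for $k\ge1$ and $2a\le D$,
$$\varrho_k(2a)\le c_2L^3\sqrt{D\,\varrho_{k-1}(a)/(a2^k)}.\tag{11}$$
Condition on the data from the first $a$ pairs at all scales, and regard the resulting posterior as the prior. Define $s>0$ by
$$s^2=\frac D{a2^k}\Big(\operatorname{tr}(B_{k-1}\operatorname{Cov}v)+2^{-m}\Big).$$
Then $s\ge2^{-m}$. Let $\Delta_1,\dots,\Delta_a$ be the differences of the remaining $k$-pairs. Draw $v^*$ from the posterior given these pairs and their rounded values. Then $|\langle\Delta_j,v-v^*\rangle|\le2\gamma$ for all $j$. Each of $v$ and $v^*$, taken separately, has the prior law and is independent of the pairs.

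Let $\Delta$ come from a further independent $k$-pair. We claim that
$$\Pr\{|\langle\Delta,v-v^*\rangle|>5\tau\}\lesssim L^2s/\tau^2\qquad(2^{-m}\le\tau\le1).\tag{12}$$
This is trivial if $s>1$. Otherwise, apply Lemma 2 with $\kappa=1/(\tau\sqrt s)\in[1,4^m]$ and $A=(S_k/J)^{1/2}$. Observing $Y^{\le J}$ is then equivalent to observing $W_k$. Write $Z=Z^{\le J}$ and $\bar v=\mathbb E[v\mid Z]$. Both members of a $k$-pair have the same joint law with $W_k$, so $\mathbb E\langle\Delta,v-\bar v\rangle^4\lesssim L^2/\kappa^2$. Markov's inequality and (3) yield
$$p:=\Pr\{|\langle\Delta,v-\bar v\rangle|>\tau\}\lesssim\frac{L^2s}{\tau^2},\qquad I(v;Z)\le\tfrac12J^2\kappa^2as^2\lesssim\frac{aL^2s}{\tau^2}.\tag{13}$$

Generate $Z^*$ and $\bar v^*$ from $v^*$ in the same way, with new noise. Consider the set
$$\mathcal E=\{y:|\langle y,\bar v-\bar v^*\rangle|>3\tau\}.$$
Let $q$ be its probability under the law of $\Delta$, and let $N$ count the indices $j$ with $\Delta_j\in\mathcal E$. For each such $j$, one of $|\langle\Delta_j,v-\bar v\rangle|$ and $|\langle\Delta_j,v^*-\bar v^*\rangle|$ exceeds $\tau$, because $2\gamma\le\tau$. Thus $\mathbb EN\le2ap$. As $Z$ is independent of the pairs,
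$$I(\Delta_{\le a};Z,Z^*)=I(\Delta_{\le a};Z^*\mid Z)\le I(v^*;Z^*)=I(v;Z).$$
For a fixed set of probability $q$ and independent pairs, $\ln\mathbb Ee^{-N}\le-aq/2$. Applying (2) conditionally on $(Z,Z^*)$ gives $a\,\mathbb Eq/2\le\mathbb EN+I(v;Z)$. The left side of (12) is at most $\mathbb Eq+2p$, so (13) proves (12).

Integrating (12), we obtain
$$4\,\mathbb E\operatorname{tr}\big((B_k-\delta\,\mathrm{Id})\operatorname{Cov}(v\mid\text{new data})\big)=\mathbb E\langle\Delta,v-v^*\rangle^2\lesssim4^{-m}+L^3s .$$
The term $\delta\,\mathrm{Id}$ contributes at most $2^{-m}\le s$, and further data can only reduce the expected covariance. Averaging over the first data with Jensen's inequality proves (11).

(b) We claim that $\varrho_k(a)\le c_3L^6D/(a2^k)$ with $c_3=\max(4,8c_2^2)$. For $k=0$ and for $a=1$, this follows from (5). Inequality (11) carries it from $(k-1,a)$ to $(k,2a)$. Summing over $k$, the posterior mean has risk $\mathbb E\,r^T\Sigma(\pi)r\lesssim L^7D/a$.

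(c) The data take finitely many values. The maps from data to $K$ thus form a compact convex set, on which the risk is convex and continuous. By the minimax theorem, one map has risk at most $Q/(36a)$ for every $v\in K$, if $c$ is large enough.

In the norm defined by $\Sigma(\pi)$, its output is within $\frac13\sqrt{Q/a}$ of $v$ with probability at least $3/4$. Repeat it $O(m)$ times. Select an output that is within $\frac23\sqrt{Q/a}$ of more than half of the outputs, or any output if there is none. Hoeffding's inequality gives the first part of (10). The second part follows because $r^T\Sigma(\pi)r\le12(m+1)D$ always holds, by (5). □

By (5), the reader returning $0$ satisfies (10) with $a=1/2$.

The errors of a reader depend on $\pi$, while $\pi$ should emphasize the solutions at which these errors are large. We resolve this circularity by a fixed point. The summation in the proof is chaining with mutual information (cf. Asadi et al., 2018).

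Fix a $\frac12$-net $X_0\subseteq X$ with $|X_0|\le5^D$. Then $\ln|X_0|\le2\nu\le2^m$, and $\|v\|\le2\max_{x\in X_0}|v(x)|$ for $v\in V$. For a positive semidefinite matrix $C$, let
$$w(C)=\mathbb E\max_{x\in X_0}\langle x,\xi\rangle,\qquad \xi\sim\mathcal N(0,C).$$

**Lemma 3.** There are distributions $\pi_1,\dots,\pi_{N_0}$ on $X_0$, with $\ln N_0\lesssim D\nu$, such that every $\pi$ on $X_0$ satisfies $\Sigma(\pi)\prec3\Sigma(\pi_i)$ for some $i$.

*Proof.* See the Appendix.

**Lemma 4.** Let $C_1,\dots,C_{N_0}$ be positive semidefinite with $\operatorname{tr}(\Sigma(\pi_i)C_i)\le q$ for all $i$. Then some convex combination $C$ of them satisfies $w(C)\lesssim\sqrt{Lq}+1$.

*Proof.* The sets $\{\pi:\Sigma(\pi)\prec3\Sigma(\pi_i)\}$ form an open cover of the simplex. Take a continuous partition of unity $\lambda_i(\pi)$ subordinate to it, and put $C(\pi)=\sum_i\lambda_i(\pi)C_i$. Then $\operatorname{tr}(\Sigma(\pi)C(\pi))\le3q$.

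Draw $\xi\sim\mathcal N(0,C(\pi))$, and then $x\in X_0$ with probability proportional to $\exp(2^m\langle x,\xi\rangle)$. The law of $x$ depends continuously on $\pi$. By Brouwer's theorem, it equals $\pi$ for some $\pi$. Fix this $\pi$ and $C=C(\pi)$. Since $\ln|X_0|\le2^m$, we have $w(C)\le\mathbb E\langle x,\xi\rangle+1$.

Let $\bar x_k=\mathbb E[x\mid W_{\le k}]$ for $k\le m$, let $\bar x_{m+1}=x$, and put $y_k=\bar x_{k+1}-\bar x_k$. Then $\mathbb Ey_ky_k^T\preceq B_k$. Moreover $I(y_k;\xi)\le2^{k+1}$, by (4) for $k<m$ and by $\ln|X_0|\le2^m$ for $k=m$. Applying (2) to $\beta\langle y_k,\xi\rangle$ conditionally on $y_k$, and optimizing $\beta$, gives
$$\mathbb E\langle y_k,\xi\rangle\le2\sqrt{2^k\operatorname{tr}(B_kC)}.$$
By Cauchy–Schwarz, $\mathbb E\langle x,\xi\rangle\le2\sqrt{3(m+1)q}$. □

We can now prove the main results.

**Theorem 1.** Let the assumptions of Section 2.1 hold, and let $0<\epsilon\le1$. With suitable readers and sample sizes, MSS uses
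$$O\big(L^{13}D/\epsilon^2+D^2\nu^2\big)$$
evaluations and returns $\hat F$ with $\Pr\{\|\hat F-F\|\le\epsilon\}\ge3/4$, for every $P$ on $K$.

*Proof.* The pilot sample has $\lceil cD\nu^2\rceil$ scenarios, with a large constant $c$. Determining them costs $O(D^2\nu^2)$ evaluations.

For $0\le\ell<t$, consider the reader of Proposition 1 for $\pi_i$ and $a=2^\ell$. Let $C_{i\ell}=\mathbb E\,rr^T$ be its error matrix under $P$. Let $\hat C_{i\ell}$ be the same matrix under the empirical law of the pilot sample, which can be computed without further evaluations.

Put $T=X_0\cup\{0\}$. For $y\in T-T$, the number $y^T\hat C_{i\ell}y$ is an average of i.i.d. variables in $[0,16]$ with mean $y^TC_{i\ell}y$. By the multiplicative Chernoff bound,
$$y^TC_{i\ell}y\le2y^T\hat C_{i\ell}y+1/\nu\tag{14}$$
fails with probability at most $\exp(-cD\nu/128)$. By Lemma 3 and a union bound, (14) holds for all $i,\ell,y$ with probability at least $7/8$. We condition on such a pilot sample.

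Apply Lemma 4 to the matrices $\hat C_{i\ell}$ with $q=2Q/2^\ell$, and let $\hat C_\ell$ be the resulting convex combination. The reader of level $\ell$ draws $i$ according to its weights and runs the reader for $\pi_i$. Denote its error by $r_\ell$.

We use the following consequence of generic chaining and the majorizing measure theorem (Talagrand, 2014, Chapter 2). Consider $s$ i.i.d. random functions on $T$ that are bounded by 2 and vanish at $0$. Suppose that their $L^2$ increments are at most those of a centered Gaussian process $(g_x)$. Then the expected maximal deviation of their average from its mean is
$$O\big(s^{-1/2}\,\mathbb E\max_xg_x+s^{-1}\ln|T|\big).$$

By (14), for $r_\ell$ we may take $g_x=\sqrt2\langle x,\xi\rangle+g'_x/\sqrt\nu$, where $\xi\sim\mathcal N(0,\hat C_\ell)$ and the $g'_x$ are independent standard normal variables. Since $x^T\hat C_\ell x\le4$ on $X_0$,
$$\mathbb E\max_xg_x\lesssim w(\hat C_\ell)+1\lesssim\sqrt{LQ/2^\ell}.$$
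For $r_{-1}=v$, the same deviation bound follows from Hoeffding's inequality, and $r_t=0$. As $\hat v_\ell-\hat v_{\ell-1}=r_{\ell-1}-r_\ell$,
$$\mathbb E\|\hat F-F\|\lesssim\sum_{\ell=0}^t\left(\sqrt{\frac{LQ}{2^\ell s_\ell}}+\frac\nu{s_\ell}\right).$$
Choose $s_\ell$ as a large constant times $L^3Q/(2^\ell\epsilon^2)+L\nu/\epsilon$, rounded up. The expected error is then at most $\epsilon/8$, and Markov's inequality gives the stated probability. The number of evaluations after the pilot sample is of order
$$\sum_\ell2^\ell L^2s_\ell\lesssim L^6Q/\epsilon^2+L^3D\nu/\epsilon\lesssim L^{13}D/\epsilon^2+D\nu^2.\qquad\square$$

**Corollary 1.** Let a fixed number of objectives each satisfy the assumptions of Section 2.1, with dimension at most $D$. With $\tilde O(D/\epsilon^2)+O(D^2\nu^2)$ evaluations, an additive $2\epsilon$-approximation of the entire Pareto front is found with probability at least $3/4$. If a number $\epsilon^*\le1$ is known such that distinct values of each objective differ by at least $\epsilon^*$, then $\epsilon=\epsilon^*/5$ yields a solution set whose image is exactly the Pareto front.

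*Proof.* Pointwise medians of a constant number of runs make all estimates $\epsilon$-accurate with probability at least $3/4$. The solutions that are nondominated under the estimates then form a $2\epsilon$-approximation. For $\epsilon=\epsilon^*/5$, two true values are equal exactly if their estimates differ by at most $2\epsilon$, and otherwise the estimates are correctly ordered. So all dominance relations are known, as in Lemma 1 of Gutjahr (2012). □

For one objective, or one weighted sum of objectives, the pilot sample can be avoided. The next proof balances the quality of a target solution against the information needed to identify it. This idea is taken from Russo and Van Roy (2022).

**Theorem 2.** Let the assumptions of Section 2.1 hold, and let $0<\epsilon\le1$. There is an algorithm with
$$\tilde O\left(\frac D{\epsilon^2}+\frac{D\min(\nu,\sqrt D)}\epsilon\right)$$
evaluations whose output $x$ satisfies $F(x)\ge\max F-\epsilon$ with probability at least $3/4$, for every $P$ on $K$.

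*Proof.* For $\epsilon\le D^{-2}$, apply Theorem 1 with accuracy $\epsilon/2$. Otherwise, take an $\epsilon/2$-net $X_1\subseteq X$ with $\ln|X_1|\le D\ln(5D^2)\le2^m$. Define
$$\chi(0)=0,\qquad\chi(h)=1+\ln(1+h)\quad(h>0),\qquad\eta=\frac\epsilon{16\chi(2^m)}.$$
All evaluations will be rounded. The reader of level $t$ now returns an element of $K$ consistent with the rounded values at the basis solutions, so that $\|v-\hat v_t\|\le D\gamma$. Choose $\gamma$ so small that this error is at most $\eta/8$ and satisfies (10) with $a=2^t$.

For a fixed budget, there are now only finitely many deterministic algorithms, up to renumbering the scenarios. By the minimax theorem, it suffices to treat a known, finitely supported prior on $P$.

(a) For the current posterior $\rho$ on $P$, let
$$\Theta(\rho)=\min_U\Big\{\mathbb E\big[\max_{X_1}F-F(U)\big]+\eta\,\chi(I(U;P))\Big\}.$$
Here $U$ ranges over the randomized maps from $P$ to $X_1$. The minimum exists by compactness and lower semicontinuity. Taking for $U$ a maximizer of $F$ on $X_1$ shows that $0\le\Theta\le\epsilon/16$.

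Let $U$ attain the minimum, and put $h=I(U;P)$. If $h=0$, the algorithm stops and outputs a sample from the law of $U$. Its expected loss relative to $\max_{X_1}F$ is then at most $\epsilon/16$. If $h>0$, it performs one experiment, selected as follows.

(b) Let $\pi$ be the law of $U$. Take $k=0$ if $h\le8$, and otherwise take $k$ with $h/4<2^k\le h/2$. Extend $U$ to a $k$-pair $(U,U')$, and put $\Delta=U-U'$. By (4), $I(U';P)\le2^k-1$, so $\chi(I(U';P))\le\chi(h)-\frac12$. For a new scenario $v$, the minimality of $U$ therefore implies
$$\mathbb E\langle\Delta,v\rangle=\mathbb E[F(U)-F(U')]\ge\eta/2 .$$

Use the readers of Proposition 1 for $\pi$, with independent internal randomness. We have $\mathbb E\langle\Delta,\hat v_t\rangle\ge\eta/4$. Hence there is a level $\ell$ for which $d=\hat v_\ell-\hat v_{\ell-1}$ satisfies
$$\mathbb E\langle\Delta,d\rangle\gtrsim\eta/L.\tag{15}$$
The experiment applies these two readers to $v$. It is determined by $\rho$, and with $a=2^\ell$ it costs $O(aL^2)$ evaluations. Let $\mathcal O$ be its data, and put $\iota=I(U;\mathcal O)$.

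(c) We bound $\iota$ from below. Let $k_{\mathcal O}$ be the Kullback–Leibler divergence of the law of $\Delta$ given $\mathcal O$ from its unconditional law. Since $U'$ is independent of $\mathcal O$ given $U$, we have $\mathbb Ek_{\mathcal O}\le\iota$. With a large constant $c$, put
$$\sigma^2=\frac{12Q}{a2^k},\qquad\zeta^2=\frac{D\sigma^2}{2^k},\qquad b=\min(4,c\zeta\sqrt L).$$

By (10), $d^T\Sigma(\pi)d\le6Q/a$ except with probability $2^{1-m}$. Fix such a $d$, and consider $\xi=\langle\Delta,d\rangle$ under the unconditional law of $\Delta$. It is symmetric, $|\xi|\le4$, and $\mathbb E\xi^2\le\sigma^2$. We claim that
$$\mathbb E[\xi^2e^{|\xi|/b}]\lesssim\sigma^2.$$
This is clear if $b=4$, which includes the case $k=0$. Otherwise, (6) gives $\mathbb Ee^{\beta\xi}\le e^{2\beta^2\zeta^2}$ for all $\beta$. The event $|\xi|\le b$ contributes at most $e\sigma^2$. By Cauchy–Schwarz, its complement contributes $O(\zeta^2\Pr\{|\xi|>b\}^{1/2})\lesssim\zeta^2/D\le\sigma^2$.

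As $\cosh z\le1+z^2e^{|z|}$, it follows that $\ln\mathbb Ee^{\beta\xi}\lesssim\beta^2\sigma^2$ for $0<\beta\le1/b$. By (2),
$$\mathbb E[\langle\Delta,d\rangle\mid\mathcal O]\lesssim\sigma\sqrt{k_{\mathcal O}}+b\,k_{\mathcal O}.$$
On the exceptional event, Pinsker's inequality bounds the left side by $O(\sqrt{k_{\mathcal O}})$. This event contributes $O(\sqrt{2^{-m}\iota})\lesssim\sigma\sqrt\iota$ to the expectation. So (15) yields $\eta/L\lesssim\sigma\sqrt\iota+b\iota$, and therefore
$$1/\iota\lesssim L^2\sigma^2/\eta^2+Lb/\eta.\tag{16}$$

(d) The same randomized map $U$ remains admissible after the experiment. Its average loss is unchanged, and $I(U;P\mid\mathcal O)=h-\iota$. By concavity of the logarithm, the expected decrease of $\Theta$ is at least $\eta\iota/(1+h)\ge\eta\iota/(9\cdot2^k)$.

Since $2^k\lesssim\ln|X|$, we have
$$a2^kb\lesssim\min\big(D2^k,\sqrt{aQDL}\big)\lesssim L^4D\min(\nu,\sqrt D).$$
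By (16), the number of evaluations per unit of expected decrease is at most of order
$$\frac{aL^22^k}{\eta\iota}\lesssim\frac1\eta\left(\frac{L^4Q}{\eta^2}+\frac{L^7D\min(\nu,\sqrt D)}\eta\right).$$
Initially $\Theta\le\epsilon/16\lesssim\eta L$, and $\Theta$ never becomes negative. Summing over the experiments shows that the expected number of evaluations obeys the asserted bound.

Stop the algorithm at eight times this bound. By Markov's inequality, it is interrupted with probability at most $1/8$, and its loss on $X_1$ exceeds $\epsilon/2$ with probability at most $1/8$. The net accounts for the remaining $\epsilon/2$. □

We turn to lower bounds. Part (b) below is a standard argument from linear bandits (cf. Dani et al., 2007; Shamir, 2015), included for comparison.

**Theorem 3.** There is an absolute constant $c>0$ such that the following statements hold for algorithms with a fixed evaluation budget and success probability at least $3/4$ on every instance.

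(a) For every $X$ and $V$ as in Section 2.1 and every $\epsilon\le c/L^2$, estimating $F$ within $\epsilon$ requires $\Omega\big(D/(\epsilon^2L^2\ln(D/\epsilon))\big)$ evaluations.

(b) Let $X=\{0,1\}^n$, let $V$ be spanned by the functions $2x_i-1$, and let $\epsilon\le c$. If each scenario is evaluated only once, finding an $\epsilon$-optimal solution requires $\Omega(n^2/\epsilon^2)$ evaluations.

(c) Let $X$, $V$ and $\epsilon$ be as in (b). Replace boundedness of the scenarios by the assumption that they are Gaussian elements of $V$, with mean in $K$ and variance 1 at each $x$. Then estimating $F$ within $\epsilon$ requires $\Omega(n^2/\epsilon^2)$ evaluations, even with common scenarios.

*Proof.* (a) By the theorems of Figiel–Tomczak-Jaegermann and Pisier (see Pisier, 1989, Chapters 2 and 3), there is an invertible matrix $u$ with
$$\mathbb E\|uG\|^2=1,\qquad(\mathbb E\|u^{-T}G\|_*^2)^{1/2}\lesssim DL,$$
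where $\|\cdot\|_*$ is the dual norm. With independent standard Gaussian vectors, let
$$\mu=\alpha uG_0,\qquad v_j=\mu+\beta uG_j,\qquad\alpha=c_4L\epsilon,\qquad\beta=c_5/\sqrt{\ln(D/\epsilon)}.$$
Here $c_4$ is large and $c_5$ is small. For small $c$, we have $\alpha\le\beta$.

Suppose that $N\le D\beta^2/\alpha^2$ evaluations are made. Also for adaptive choices, the posterior of $G_0$ is Gaussian, and its covariance $\Lambda$ satisfies
$$\Lambda^{-1}=\mathrm{Id}+(\alpha/\beta)^2\sum_j\Pi_j.$$
Here $\Pi_j$ is the orthogonal projection onto the directions measured in scenario $j$. The ranks of the $\Pi_j$ sum to at most $N$. So $\operatorname{tr}\Lambda^{-1}\le2D$, and by Jensen's inequality,
$$D/\sqrt2\le\operatorname{tr}\Lambda^{1/2}=\mathbb E\langle u^{-T}G,u\Lambda^{1/2}G\rangle\lesssim DL\,(\mathbb E\|u\Lambda^{1/2}G\|^2)^{1/2}.$$
The median of the norm of a centered Gaussian vector is comparable to its root mean square. For large $c_4$, the median of $\alpha\|u\Lambda^{1/2}G\|$ thus exceeds $2\epsilon$. By Anderson's inequality, shifting a symmetric convex set cannot increase its centered Gaussian measure. Every estimate therefore satisfies $\Pr\{\|\hat F-\mu\|\le2\epsilon\}\le1/2$.

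Now replace $v_j$ by $0$ whenever $\|v_j\|>1$. Given $\mu$, this defines a distribution on $K$ with some mean $F$. For small $c_5$, Gaussian concentration gives
$$\mathbb E\big[\|v_j\|\,1_{\{\|v_j\|>1\}}\big]\le\epsilon^2/(20D).$$
So the replacement affects the first $N$ scenarios with probability at most $1/20$, and $\Pr\{\|F-\mu\|>\epsilon\}\le1/20$. The success probability is at most $0.6$.

(b) Let $\theta$ be uniform in $\{\pm1\}^n$. A scenario is $x\mapsto z(2x_i-1)$, where $i$ is uniform and $z=\pm1$ has conditional mean $8\epsilon\theta_i$. An evaluation is a sign with mean $F(x)=\frac{8\epsilon}n\sum_i\theta_i(2x_i-1)$. Flipping one $\theta_i$ causes a divergence of $O(\epsilon^2/n^2)$ per evaluation.

With a small enough multiple of $n^2/\epsilon^2$ evaluations, Pinsker's inequality shows that each output bit is wrong with probability at least $3/8$. An $\epsilon$-optimal solution has at most $n/16$ wrong bits. A successful algorithm would thus have at most $n/16+n/4<3n/8$ wrong bits in expectation, a contradiction.

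(c) On $V$, the norm is the $\ell_1$ norm of the coefficient vector. Give $F$ the coefficients $\alpha G_0/n$ and the noise the coefficients $G_j/\sqrt n$, with $\alpha$ a large multiple of $\epsilon$. For $N\le n^2/\alpha^2$, the computation in (a) gives $\operatorname{tr}\Lambda^{-1}\le2n$. As $\Lambda\preceq\mathrm{Id}$,
$$\mathbb E\|\Lambda^{1/2}G\|_1\ge\sqrt{2/\pi}\,\operatorname{tr}\Lambda\ge n/\sqrt{2\pi}.$$
As before, the error exceeds $\epsilon$ with probability at least $1/2$. Finally, $\Pr\{F\notin K\}\le\alpha\le0.1$ for small $c$. □

**Remark 1.** Part (a) concerns estimation. Finding an optimizer can be easier for particular spaces $V$. In the worst case it is not: for $|X|=D$ and independent values $v(x)$, the problem is best-arm identification, which requires $\Omega(D/\epsilon^2)$ evaluations for small $\epsilon$ (Mannor and Tsitsiklis, 2004).

**Example 1 (continued).** For bi-objective stochastic spanning trees, Corollary 1 approximates the entire Pareto front, including its non-convex parts, with $\tilde O(n/\epsilon^2)+O(n^4)$ evaluations of trees. By Theorem 2, any one convex combination of the two objectives is optimized with $\tilde O(n/\epsilon^2+n^{3/2}/\epsilon)$ evaluations. The same bounds hold for paths, matchings, tours, and every other family of subsets of an $n$-element set.

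## 5 Conclusions

For bounded objectives from a known $D$-dimensional space, the cost of estimating all expected values to high accuracy is $D/\epsilon^2$ up to logarithmic factors, on every finite decision space. The factor $\nu$ paid by the standard methods disappears from the leading term. The scheme achieving this evaluates many scenarios at few solutions and few scenarios at many solutions. Both the reuse of scenarios and their boundedness are needed.

Two questions remain open. We have not shown that the additive terms in Theorems 1 and 2 are necessary, and $\tilde O(D/\epsilon^2)$ may suffice for all $\epsilon$. Moreover, our readers come from minimax and fixed-point arguments. It would be useful to construct them efficiently for specific problems, or to let the population of an evolutionary algorithm take the role of the distribution $\pi$.

## APPENDIX

**Proof of Lemma 1:** The Hermite expansions of $\Phi$ and $\Psi$ give $g(\theta)=\sum_jg_j\theta^j$, where $\sum_j|g_j|\le R$ by Cauchy–Schwarz. Gaussian integration by parts gives $g^{(r)}(0)=\langle\mathbb E\nabla^r\Phi,\mathbb E\nabla^r\Psi\rangle$.

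Truncate the series at degree $N=2+\lceil\log_2(2+R/b)\rceil$. On $[-\frac12,\frac12]$, the truncation error is at most $b$, so the resulting polynomial has modulus at most $2b$ there. By Bernstein's inequality for polynomials, its first derivative is $O(Nb)$ on $[-\frac14,\frac14]$. A second application shows that its second derivative at $0$ is $O(N^2b)$. □

**Proof of Lemma 3:** Write $\Sigma(\pi)=\delta'\mathrm{Id}+\Sigma'$, where $\delta'=(2^{m+1}-1)\delta\ge1/D$. The matrix $\Sigma'$ is a nonnegative combination of matrices $(x-x')(x-x')^T$ with $x,x'\in X_0$, and $\operatorname{tr}\Sigma'\le2^{m+1}$.

By Batson et al. (2012), every sum of rank-one positive semidefinite $D\times D$ matrices is approximated within a factor 2 by a nonnegative combination of $O(D)$ of its terms. This gives $\Sigma''$ with $\Sigma''\preceq\Sigma'\preceq2\Sigma''$. Round the trace of each term of $\Sigma''$ down to a multiple of $c/D^2$, with $c$ so small that the total decrease is at most $\delta'/2$. Adding $\delta'\mathrm{Id}$ yields a matrix $M$ with $M\preceq\Sigma(\pi)\preceq2M$.

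There are only $\exp(O(D(\nu+L)))=\exp(O(D\nu))$ possible matrices $M$. For each one that occurs, choose one distribution $\pi_i$ producing it. Every $\pi$ with the same $M$ then satisfies $\Sigma(\pi)\preceq2M\preceq2\Sigma(\pi_i)\prec3\Sigma(\pi_i)$. □
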